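# Almost Lossless Universal Source Coding on Countably Infinite Alphabets: A Semicontinuity Criterion and Pointwise Speed Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Piantanida showed that the finite-entropy memoryless sources on a countably infinite alphabet can be coded with uniformly vanishing redundancy and pointwise vanishing Hamming distortion. We ask which families of stationary ergodic sources of finite entropy rate can be coded in this way, and how fast the distortion can vanish.

We reduce the first question to estimating the entropy rate without upward bias. For families that are σ-compact or obey a uniform law of large numbers, the asymptotic minimax redundancy equals a lower semicontinuity defect of the entropy rate, and we obtain necessary and sufficient conditions for feasibility. The formula can fail for other families.

For the second question we consider memoryless sources and prove a converse that holds at each source μ separately, even for a code designed for μ. The smallest common bound on the worst-case redundancy and the distortion at μ is $\min_k\{\sqrt k/n+\bar F_\mu(k)\}$, up to logarithmic factors and an additive $\mathrm{polylog}(n)/n$ term. Here $\bar F_\mu(k)$ is the mass outside the $k$ likeliest symbols. For power-law sources and a wide range of redundancy budgets, we find the exact order of the least distortion.

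**Index Terms.** Universal source coding, countably infinite alphabets, weak source coding, ergodic sources, entropy estimation, identity testing.

## I. Introduction

Universal source coding (USC) seeks one code that compresses every source in a family almost as well as a code that knows the source [1]. On a countably infinite alphabet, lossless USC is impossible even for the memoryless sources of finite entropy [2], [3]. Most later work therefore restricts the tails of the source, usually by an envelope [4], [5].

Silva and Piantanida [6] kept the whole family and, following Han [7], allowed errors. Their *almost lossless* criterion requires the Hamming distortion to vanish for each source, and the excess of the rate over the entropy to vanish uniformly. They met it with a two-stage scheme, which quantizes each letter and codes the result losslessly. Their work does not treat sources with memory, and it studies speeds of convergence only after returning to envelope families.

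Both issues turn on one feature of the criterion. The code may not overspend on any source, so it needs evidence of entropy before it can spend bits. A low-entropy source that imitates μ thus limits the rate available at μ.

Classical results on lossy USC [2], [8], [9] and recent minimax results [10], [11] do not address this combination of pointwise and uniform requirements. The closest ideas come from statistics. Donoho [12] connected semicontinuity with one-sided inference. Nobel [13] and Ryabko [14] gave topological conditions for testing ergodic processes, and Ryabko's involves the ergodic components of limit points, as ours does. Our speed results use the paired perturbations of Paninski [15] and the chi-square statistic of identity testing [16], [17].

### A. Contributions

Theorem 1 shows, for every family of ergodic sources with finite entropy rates, that the asymptotic minimax redundancy is the least upward bias of an entropy estimator. It supplies a converse to the comment on entropy estimation in [6, Sec. IV-A]. Theorem 2 evaluates this quantity and decides feasibility for σ-compact families and for uniformly ergodic families. The main theorem of [6] is a special case. Theorem 3 shows that Markov sources of a fixed order and finite marginal entropy are feasible, although two-stage schemes fail from order two.

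Theorems 4 and 5 return to the unrestricted memoryless family of [6]. They determine how well a universal code can do at a given source when it is tuned to that source. The answer holds up to logarithms for every source, and up to constants for power laws.

### B. Organization of the Paper

Section II gives definitions. Section III relates coding to estimation, Section IV treats feasibility, and Section V treats speed. Section VI concludes. The main proofs are in Section VII, and two supporting results are proved in the Appendix.

### C. Basic Notation

Let $\mathcal X=\{1,2,\dots\}$, $\Gamma_k=\{1,\dots,k\}$ and $q_k(x)=\min(x,k)$. Maps on $\mathcal X$ act on words letter by letter. The function $\log$ has base 2, and $\ln$ is the natural logarithm. Relative entropy is $\mathcal D(\cdot\|\cdot)$, and $\chi^2(\nu\|p)=\sum_x(\nu(x)-p(x))^2/p(x)$. We write $a_n\asymp b_n$ if the ratio stays between two positive constants.

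## II. Preliminaries

A *source* is the law μ of a stationary ergodic process on $\mathcal X$, and $\mu(v)$ is the probability of a word $v$. Let $H_{k,n}(\mu)$ be the entropy of $q_k(X^n)$. Then
$$H_{k,n}(\mu)/n\downarrow h_k(\mu)\quad(n\to\infty),\qquad h_k(\mu)\uparrow h(\mu)\quad(k\to\infty).$$
All sources are assumed to have $h(\mu)<\infty$, and all families are nonempty. When $H(X_1)<\infty$, $h(\mu)$ is the usual entropy rate.

A memoryless source is identified with its marginal, and $\mathcal P_H$ denotes the family of those with finite entropy. A *periodic* source is the uniform law on the shifts of a periodic sequence.

Enumerate the words as $v_1,v_2,\dots$ and use the metric
$$D(p,p')=\sum_i2^{-i}|p(v_i)-p'(v_i)|.$$
By Scheffé's lemma, convergence of sources in $D$ implies convergence of each finite marginal in total variation. So $H_{k,n}$ is continuous and $h_k$ is upper semicontinuous. On a finite alphabet, periodic sources are dense among all stationary laws [18].

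Let $\hat p_n(v)$ be the frequency of $v$ among the $n-|v|+1$ windows of $X^n$, or zero if $|v|>n$. A family Λ is *uniformly ergodic* if $\sup_{\mu\in\Lambda}\mathbb E_\mu D(\hat p_n,\mu)\to0$. It is *σ-compact* if it is a countable union of compact sets.

A *code* maps $\mathcal X^n$ into a prefix-free set of binary words, and maps these back to $\mathcal X^n$. Its length function is $\ell_n$, its rate is $r_n(\mu)=\mathbb E_\mu\ell_n/n$, and its distortion $d_n(\mu)$ is the expected fraction of wrong letters. A *scheme* is a sequence of codes. It is *almost lossless* on Λ′ if $d_n(\mu)\to0$ for every $\mu\in\Lambda'$.

**Definition 1.** For $\Lambda'\subset\Lambda$, let
$$\mathcal R(\Lambda';\Lambda)=\inf\ \limsup_{n\to\infty}\ \sup_{\mu\in\Lambda}\big(r_n(\mu)-h(\mu)\big),$$
where the infimum is over schemes that are almost lossless on Λ′. Put $\mathcal R(\Lambda)=\mathcal R(\Lambda;\Lambda)$. The family Λ is *feasible* if $\mathcal R(\Lambda)=0$ and the infimum is attained.

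For memoryless families, feasibility is the criterion of [6].

For a finite nonempty codebook $B\subset\mathcal X^m$, let $d(B,\mu)$ be the expected normalized Hamming distance from $X^m$ to $B$. The following standard consequences of the Shannon–McMillan theorem [19] are proved in the Appendix.

**Lemma 1.** Let μ be a source.

- (a) If $d_n(\mu)\to0$, then $\mu\{\ell_n/n\le h(\mu)-\epsilon\}\to0$ for every $\epsilon>0$.
- (b) If $0<\delta<1$ and $R>(1-\delta)h(\mu)$, there are $m$ and $B\subset\mathcal X^m$ with $\lceil\log|B|\rceil<mR$ and $d(B,\mu)\le3\delta$.

## III. Almost Lossless Coding and Entropy Estimation

**Definition 2.** An *estimator* is a sequence of maps $G_n:\mathcal X^n\to[0,\infty)$. It *reaches* μ if $\mu\{G_n\le h(\mu)-\epsilon\}\to0$ for every $\epsilon>0$. Its *bias* on Λ is
$$\limsup_n\ \sup_{\mu\in\Lambda}\big(\mathbb E_\mu G_n-h(\mu)\big).$$

A positive entropy rate can be approached from below. A source of zero entropy rate must instead be coded within the vanishing redundancy, which calls for one more condition.

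**Definition 3.** Λ satisfies *condition (Z)* if there is a sequence $s_m=o(m)$ such that every $\mu\in\Lambda$ with $h(\mu)=0$ has codebooks $B_m\subset\mathcal X^m$ with $\log|B_m|\le s_m$ and $d(B_m,\mu)\to0$.

This is a common bound on slow entropy in the spirit of [20]. It holds with $s_m=\sqrt m$ when all zero-entropy members are periodic.

**Theorem 1 (Coding and estimation).** For all $\Lambda'\subset\Lambda$, $\mathcal R(\Lambda';\Lambda)$ is the infimum of the bias on Λ over estimators that reach every member of Λ′. A family Λ is feasible if and only if it satisfies (Z) and some estimator with zero bias on Λ reaches all of its members.

See Section VII-A for the proof.

## IV. A Semicontinuity Criterion for Universality

A sequence $\mu_j\in\Lambda$ *imitates* a finite Borel measure $w$, carried by a compact subset of Λ, if
$$\liminf_j\mu_j(v)\ \ge\int\nu(v)\,w(d\nu)\qquad\text{for every word }v.\tag{1}$$

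**Definition 4.** The *defect* and the *jump* of Λ are
$$\Delta(\Lambda)=\sup\Big\{\int h\,dw-\liminf_jh(\mu_j)\ :\ (\mu_j)\text{ imitates }w\Big\},$$
$$J(\Lambda)=\sup\big\{h(\mu)-\liminf_jh(\mu_j)\ :\ \mu_j\to\mu\text{ in }\Lambda\big\},$$
where only sequences with $\liminf_jh(\mu_j)<\infty$ are used.

Taking $w$ to be a point mass gives $0\le J\le\Delta$. The jump vanishes exactly when $h$ is lower semicontinuous on Λ.

**Theorem 2 (Minimax redundancy and feasibility).**

- (i) For every family Λ,
$$\sup\{\mathcal R(\Lambda';\Lambda):\Lambda'\subset\Lambda\text{ is σ-compact}\}=\Delta(\Lambda).$$
In particular, $\mathcal R(\Lambda)\ge\Delta(\Lambda)$.
- (ii) If Λ is σ-compact, then $\mathcal R(\Lambda)=\Delta(\Lambda)$, and Λ is feasible if and only if $\Delta(\Lambda)=0$.
- (iii) If Λ is uniformly ergodic, then $\mathcal R(\Lambda)=\Delta(\Lambda)=J(\Lambda)$, and Λ is feasible if and only if $h$ is lower semicontinuous on Λ and (Z) holds.

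See Section VII-B for the proof. We note three consequences.

1. The $m$-dependent sources are uniformly ergodic, by Chebyshev's inequality. Blocks separated by $m$ letters are independent, so $h=\sup_{k,n}H_{k,n}/(n+m)$. This function is lower semicontinuous and vanishes only for constant sources. The family is therefore feasible. The case $m=0$ is the feasibility theorem of [6].

2. A family that contains all periodic sources on $\Gamma_k$ and the uniform memoryless source on $\Gamma_k$ has $\mathcal R\ge\log k$. Hence $\mathcal R=\infty$ for the Markov sources of unbounded order on $\mathcal X$.

3. Mixtures are needed in (1). Take the fair binary memoryless source μ, together with a sequence of periodic sources converging to the average of μ and a constant source. This countable family has $J=0$ and $\Delta\ge1/2$.

The hypotheses in (ii) and (iii) cannot simply be dropped, as the Appendix shows.

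**Proposition 1.** There is a family of memoryless and periodic sources on four letters with $\Delta(\Lambda)=0$ and $\mathcal R(\Lambda)\ge1$.

### A. Markov Sources and Two-Stage Schemes

A *two-stage* code [6] applies a map $\phi_n$ of finite range to each letter and codes the result losslessly. Its decoder reproduces each cell by one prototype. Let $\mathcal M_m$ be the family of Markov sources of order $m$ on $\mathcal X$ with $H(X_1)<\infty$. No envelope or mixing rate is imposed.

**Theorem 3 (Markov sources).** $\mathcal M_m$ is feasible for every $m$. If $m\ge2$, every two-stage scheme that is almost lossless on $\mathcal M_m$ has $\sup_{\mu\in\mathcal M_m}(r_n(\mu)-h(\mu))\to\infty$.

See Section VII-C for the proof.

## V. Speed of Convergence of the Distortion

In this section all sources are memoryless. The worst-case redundancy of a code is
$$\rho_n=\sup_{\nu\in\mathcal P_H}\big(r_n(\nu)-H(\nu)\big)\ \ge0.$$
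Let $\bar F_\mu(k)$ be the mass of μ outside its $k$ likeliest symbols, and put
$$T_n(\mu)=\min_{k\ge1}\big\{\sqrt k+n\bar F_\mu(k)\big\}.$$

**Theorem 4 (Pointwise speed limit).** There are absolute constants $c,C>0$ such that the following hold for $n\ge C$.

- (i) Every code and every $\mu\in\mathcal P_H$ satisfy
$$n\rho_n+n\,d_n(\mu)\log n\ \ge\ \frac{c\,T_n(\mu)}{\log^2n}-C\log n.$$
- (ii) Let $t\ge\log n$, and let a list of at most $n^3$ sources with $T_n(\mu)\le t$ be given. There is a code with $n\rho_n\le Ct\log^2n$ and $n\,d_n(\mu)\le Ct$ for every listed μ. It also has $d_n(\nu)\le\nu\{X_1>\log n\}$ for every $\nu\in\mathcal P_H$.

For power laws the logarithmic gap can be closed.

**Theorem 5 (Exact order for power laws).** Suppose that $c_1x^{-\alpha}\le\mu(x)\le c_2x^{-\alpha}$ for all $x$, where $\alpha>1$ and $c_1>0$. Put
$$\tau_n=n^{1/(2\alpha-1)}(\ln n)^{-\alpha/(2\alpha-1)}.$$
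There are constants $c,C>0$, depending on μ, such that the following hold for large $n$.

- (i) Every code with $n\rho_n\le c\tau_n$ has $n\,d_n(\mu)\ge c\,\tau_n/\log n$.
- (ii) There is a scheme, depending on μ and almost lossless on all of $\mathcal P_H$, with $n\rho_n\le C\log^2n$ and $n\,d_n(\mu)\le C\tau_n/\log n$.

The proofs occupy Sections VII-D to VII-F. We comment on their meaning.

1. A lossless code can be tuned to any one source at a cost of one bit, so lossless converses must allow exceptional sources [21]. Theorem 4(i) has none. For example, $\mu(x)\propto1/(x\log^3(x+1))$ has finite entropy and $T_n(\mu)\asymp n/\log^2n$. At this fixed source, every scheme has $\max(\rho_n,d_n(\mu))$ at least of order $\log^{-5}n$.

2. A two-stage code with $2\le k\le n^{1-\epsilon}$ cells has $n\rho_n$ at least of order $k$ [22]. The code in Theorem 4(ii) resolves $k$ symbols of a listed source for about $\sqrt k$ bits. It only has to verify a distribution, whereas the two-stage code has to learn one.

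3. A source within total variation $n^{-2}$ of a listed one suffers at most one more error on average. One list can thus serve a whole smooth one-parameter family, such as the Zipf laws with exponent in a compact subinterval of $(1,\infty)$.

4. For $\alpha=2$, the least distortion in Theorem 5 is of order $n^{-2/3}(\log n)^{-5/3}$. A two-stage scheme with the same budget of $O(\log^2n)$ bits has distortion at least of order $\log^{-2}n$.

## VI. Summary and Concluding Remarks

Almost lossless USC is governed by how much entropy can be certified from the data. For σ-compact or uniformly ergodic families, its asymptotic cost is the semicontinuity defect of the entropy rate. For memoryless sources, its speed at a given source is set by the cost of testing that source against nearby ones of smaller entropy.

Two points remain open. For arbitrary ergodic families we have the equivalence of Theorem 1 and the bound $\mathcal R\ge\Delta$, but no topological formula for $\mathcal R$. Outside the power-law class, the bounds of Theorem 4 differ by logarithmic factors.

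## VII. Proofs of the Main Results

### A. Theorem 1

*1) Converse.* By Lemma 1(a), $G_n=\ell_n/n$ reaches every source at which the scheme is almost lossless. Its bias is the asymptotic redundancy of the scheme.

If the scheme shows that Λ is feasible, there are positive $\epsilon_n\to0$ with $r_n(\mu)\le\epsilon_n$ for all zero-entropy members and all large $n$. Let $B_n$ consist of the reproductions of the codewords of length at most $n\sqrt{\epsilon_n}$. Kraft's inequality gives $\log|B_n|\le n\sqrt{\epsilon_n}$, and Markov's inequality gives $d(B_n,\mu)\le d_n(\mu)+\sqrt{\epsilon_n}$. So (Z) holds.

*2) Achievability.* We transmit a codebook, as in [8]. Enumerate all finite codebooks of all lengths as $\mathcal B_1=\{1\},\mathcal B_2,\dots$. A description consists of $i$ in unary, followed by $\lfloor n/m\rfloor$ indices of $\lceil\log|\mathcal B_i|\rceil$ bits each, where $\mathcal B_i\subset\mathcal X^m$. These descriptions are prefix-free. The decoder concatenates the indexed words and pads with ones.

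Given an estimator and numbers $\epsilon_n\ge1/n$, the encoder chooses a description of least distortion among those of length at most $n(G_n+\epsilon_n)$. Thus
$$r_n(\mu)\le\mathbb E_\mu G_n+\epsilon_n.\tag{2}$$

Suppose that $G_n$ reaches μ and $h(\mu)>0$. Lemma 1(b), with $R=h(\mu)$, gives a fixed codebook that is affordable with probability tending to one. Hence $\limsup d_n(\mu)\le3\delta$ for every δ, so $d_n(\mu)\to0$.

If $\epsilon_n=\max(\epsilon,1/n)$ for a fixed $\epsilon>0$, the same argument with $R=\epsilon$ covers $h(\mu)=0$. Together with (2), this proves the first assertion.

Under (Z), let $m=m(n)\le\sqrt n$ tend to infinity so slowly that every nonempty subset of $\Gamma_m^m$ has index at most $\sqrt n$. Put $\epsilon_n=n^{-1/2}+(s_m+1)/m$, which tends to zero. If $h(\mu)=0$, the codebook $q_m(B_m)$ is always affordable. Therefore
$$d_n(\mu)\le d(B_m,\mu)+\mu\{X_1>m\}+m/n\to0.$$
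This proves the second assertion. ∎

### B. Theorem 2

*1) Lower bound.* Let $(\mu_j)$ imitate $w$, and let $G_n$ reach every member of a compact subset of Λ carrying $w$. Put $b_n=\sup_\Lambda(\mathbb E_\mu G_n-h(\mu))$. Since $G_n\ge0$, (1) and Fatou's lemma give
$$\int\mathbb E_\nu G_n\,w(d\nu)\le\liminf_j\mathbb E_{\mu_j}G_n\le\liminf_jh(\mu_j)+b_n.$$
Apply Fatou's lemma again as $n\to\infty$. The bias is at least $\int h\,dw-\liminf_jh(\mu_j)$. By Theorem 1, the supremum in (i) is at least Δ.

*2) A compact subfamily.* Assume $\Delta<\infty$. Fix a compact $K\subset\Lambda$, an integer $k$ and a number $b>\Delta$. Define
$$G_{n,j}=\max\{h_k(\nu):\nu\in K,\ D(\hat p_n,\nu)\le1/j\},$$
with value zero if the set is empty. We claim that for some $j$,
$$\mathbb E_\mu G_{n,j}\le h(\mu)+b\qquad\text{for all }\mu\in\Lambda\text{ and }n\ge j.\tag{3}$$

Otherwise, for each $j$ there are $\mu_j$ and $n_j\ge j$ violating (3). Choose a maximizer for each input that has one, and let $w_j$ be its sub-probability law under $\mu_j$. Then $\int h_k\,dw_j>h(\mu_j)+b$. Empirical frequencies are unbiased, so for $j\ge|v_i|$,
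$$\int\nu(v_i)\,w_j(d\nu)\le\mu_j(v_i)+2^i/j.$$
Pass to a subsequence along which $w_j$ converges weakly to a measure $w$ on $K$. Along it, $(\mu_j)$ imitates $w$. Since $h_k$ is bounded and upper semicontinuous,
$$\int h\,dw\ge\int h_k\,dw\ge\liminf_jh(\mu_j)+b,$$
and the last limit inferior is finite. This contradicts $b>\Delta$.

Next, $K$ is uniformly ergodic. Fix a word $v$, let $S_N$ count its occurrences starting at positions $1,\dots,N$, and put $e_N(\mu)=\mathbb E_\mu|S_N/N-\mu(v)|$. Each $e_N$ is continuous, and $e_N\to0$ pointwise. Splitting into blocks gives $e_{N'}\le e_N+N/N'$ for $N'\ge N$. A finite cover of $K$ by sets $\{e_N<\epsilon\}$ now shows that the convergence is uniform.

*3) Parts (i) and (ii).* Let compact sets $K_k$ increase to Λ′. Apply step 2 with $K_k$, $k$ and $b=\Delta+1/k$, obtaining $j_k$. Choose strictly increasing $n_k\ge j_k$ such that
$$\mu\{D(\hat p_n,\mu)>1/j_k\}\le1/k\qquad(\mu\in K_k,\ n\ge n_k).$$
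Use the $k$th statistic for $n_k\le n<n_{k+1}$. The resulting estimator has bias at most Δ. For $\mu\in K_k$, the $k$th statistic is at least $h_k(\mu)$ with probability at least $1-1/k$. So the estimator reaches every member of Λ′. This proves (i) and the formula in (ii).

It remains to verify (Z) when $\Lambda'=\Lambda$ and $\Delta=0$. Then $h$ is lower semicontinuous, so $Z_k=K_k\cap\{h=0\}$ is compact. By Dini's theorem, $H_{k,m}/m\to0$ uniformly on $Z_k$. Choose $k(m)\to\infty$ and positive $\epsilon_m\to0$ such that $H_{k(m),m}\le m\epsilon_m$ on $Z_{k(m)}$.

For $\mu\in Z_{k(m)}$, let $B_m$ consist of the quantized words of probability at least $2^{-m\sqrt{\epsilon_m}}$. Then $\log|B_m|\le m\sqrt{\epsilon_m}$. Markov's inequality gives $d(B_m,\mu)\le\sqrt{\epsilon_m}+\mu\{X_1>k(m)\}$. Hence (Z) holds.

*4) Part (iii).* Assume $J<\infty$. Choose $L_n\to\infty$ with $L_n\sup_\Lambda\mathbb E_\mu D(\hat p_n,\mu)\to0$, and put
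$$G_n=J+\inf_{\nu\in\Lambda}\{h(\nu)+L_nD(\hat p_n,\nu)\}.$$
Taking $\nu=\mu$ shows that the bias is at most $J$. Also
$$G_n\ge J+\inf_{\nu\in\Lambda}\{h(\nu)+L_nD(\mu,\nu)\}-L_nD(\hat p_n,\mu).$$
Near-minimizers of this infimum converge to μ, so its limit inferior is at least $h(\mu)-J$. The last term tends to zero in mean. Thus $G_n$ reaches μ, and $\mathcal R\le J\le\Delta\le\mathcal R$. The feasibility statement follows from Theorem 1. ∎

### C. Theorem 3

*1) Feasibility.* For a law $p$ on $\mathcal X^{m+1}$, put
$$U_k(p)=\sum_{v\in\Gamma_k^m}p\{X^m=v\}\,H_p\big(q_k(X_{m+1})\mid X^m=v\big).$$
Each $U_k$ is a continuous concave function of finitely many probabilities. As $k\to\infty$, it increases to $U(p)=H_p(X_{m+1}\mid X^m)$. For $\mu\in\mathcal M_m$ we have $U(\mu)=h(\mu)$.

Let $G_n=U(\hat p_n)$, using the empirical law of $(m+1)$-blocks. Jensen's inequality and monotone convergence give $\mathbb E_\mu G_n\le h(\mu)$. The ergodic theorem gives $\liminf G_n\ge U_k(\mu)$ almost surely for every $k$, so $G_n$ reaches μ.

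A zero-entropy member has deterministic transitions and is periodic by recurrence. So (Z) holds, and Theorem 1 applies.

*2) Two-stage schemes.* Fix $k$. Vanishing distortion at the uniform memoryless source on $\Gamma_k$ forces $\phi_n$ to be injective on $\Gamma_k$ for large $n$.

Choose distinct letters $c_1,\dots,c_n\notin\Gamma_k$. For $u\in\Gamma_k^n$, let $\mu_u$ be the periodic source with period $u_1c_1\cdots u_nc_n$. Any two consecutive letters determine the phase, so $\mu_u\in\mathcal M_2$ and $h(\mu_u)=0$.

Draw $u$ uniformly. Given the phase, the codeword determines at least $\lfloor n/2\rfloor$ coordinates of $u$. Hence some $u$ has $n\,r_n(\mu_u)\ge\lfloor n/2\rfloor\log k$. Since $k$ is arbitrary, the redundancy diverges. ∎

### D. Converse Parts of Theorems 4 and 5

*1) Preliminaries.* Fix a code of length $n\ge8$.

**Lemma 2.** For every μ there is a law μ′ with at most $n^4+1$ atoms such that
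$$n\,d_n(\mu')\le n\,d_n(\mu)+1,\qquad T_n(\mu')\ge T_n(\mu)-1,$$
and $\mu'(x)=\mu(x)$ whenever $\mu(x)\ge n^{-4}$.

*Proof.* Group the atoms lighter than $n^{-4}$ greedily into cells of mass at most $2n^{-4}$, all but at most one having mass at least $n^{-4}$. Move the mass of each cell to one point, drawn independently from μ conditioned on the cell. This defines a random law μ′ with at most $n^4+1$ atoms.

Samples from $\mu^n$ and from the average of $(\mu')^n$ can be coupled to agree unless some cell is visited twice. That event has probability at most $n^{-2}$. So some realization satisfies the distortion bound.

Every realization has $\bar F_{\mu'}(k)\ge\bar F_\mu(k)-2kn^{-4}$. The minimizer in $T_n(\mu')$ is at most $(n+1)^2$, which gives the bound on $T_n$. ∎

From now on, let μ have at most $n^4+1$ atoms. Choose disjoint pairs of atoms $g=\{x_g,y_g\}$ and numbers $0\le\delta_g\le\min(\mu(x_g),\mu(y_g))$. Put
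$$c_{x_g}=\frac{\delta_g}{\mu(x_g)},\qquad c_{y_g}=-\frac{\delta_g}{\mu(y_g)},\qquad\gamma_g=n\sum_{x\in g}\mu(x)c_x^2.$$
For independent fair signs $\sigma_g$, let $\nu_\sigma(x)=\mu(x)(1+\sigma_gc_x)$ on each pair $g$, and let $\nu_\sigma=\mu$ elsewhere. Let $P$ be the average of $\nu_\sigma^n$, and put $W=dP/d\mu^n$.

**Lemma 3.** If $b\ge1$ and $P\{W>b\}\le1/n$, then
$$n\rho_n+C_b\,(n\,d_n(\mu)+1)\log n\ \ge\ \tfrac13\sum_g\gamma_g,$$
where $C_b$ depends only on $b$.

*Proof.* The expected number of errors under $P$ is at most $\bar e=b\,n\,d_n(\mu)+1$. Since $W\le2^n$, we also have $\mathcal D(P\|\mu^n)\le\log b+1$. The inequality $(1+u)\ln(1+u)-u\ge u^2/3$ on $[-1,1]$ gives
$$I(\sigma;X^n)=n\,\mathbb E\,\mathcal D(\nu_\sigma\|\mu)-\mathcal D(P\|\mu^n)\ge\tfrac13\sum_g\gamma_g-\log b-1.$$

Given the reproduction $\hat X^n$, the input is specified by the number, positions and values of the errors. Thus $H(X^n\mid\hat X^n)\le\log(n+1)+6\bar e\log n$. Finally,
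$$n\,\mathbb EH(\nu_\sigma)+n\rho_n\ \ge\ \mathbb E_P\ell_n\ \ge\ H(X^n)-H(X^n\mid\hat X^n),$$
and $H(X^n)=n\,\mathbb EH(\nu_\sigma)+I(\sigma;X^n)$. Combining these bounds proves the lemma. ∎

*2) Proof of Theorem 4(i).* Apply Lemma 2 and label the atoms in decreasing order of mass. Use the pairs $\{2g-1,2g\}$ for which $a_g=n\mu(2g)>0$. Note that $\sum_{g>j}a_g\ge\frac n2\bar F_\mu(2j+1)$ for $j\ge0$.

There are numbers $0\le t_g\le a_g$ with
$$\sum_gt_g^2\le1,\qquad S:=\sum_gt_g\ge(T_n(\mu)-1)/4.\tag{4}$$
If $\sum a_g^2\le1$, take $t_g=a_g$. Otherwise take $t_g=\min(a_g,\theta)$ with $\sum t_g^2=1$, and let $j=\#\{g:a_g\ge\theta\}$. Then $S\ge1/\theta\ge\sqrt j$ and $S\ge\frac n2\bar F_\mu(2j+1)$. Taking $k=2j+1$ in the definition of $T_n$ gives (4).

Let $m=\lceil\ln n\rceil+1$ and $\delta_g=m^{-1}\sqrt{t_g\mu(2g)/n}$. Then $|c_x|\le1/m$ and $t_g\le m^2\gamma_g\le2t_g$. Expand $W^m$ using $m$ independent copies $\sigma^1,\dots,\sigma^m$ of the signs, and use $(1+u)^n\le e^{nu}$ for $u\ge-1$. This gives
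$$\mathbb E_\mu W^m\le\prod_g\mathbb E\,e^{V_g},\qquad V_g=n\sum_{x\in g}\mu(x)\Big[\prod_{i=1}^m(1+\sigma_g^ic_x)-1\Big].$$

Each $V_g$ has mean zero. Its linear terms cancel because $\sum_{x\in g}\mu(x)c_x=0$. The other terms of each bracket total at most $(mc_x)^2$ in absolute value, so $|V_g|\le2t_g$. Hoeffding's lemma yields $\mathbb E_\mu W^m\le e^2$. Therefore
$$P\{W>e^2\}\le e^{2-2(m-1)}\le1/n.$$
Lemma 3 applies with $\sum\gamma_g\ge(T_n(\mu)-1)/(4m^2)$. Since $\rho_n\ge0$, the claim follows. ∎

*3) Proof of Theorem 5(i).* Write $L=\ln n$, $\tau=\tau_n$ and $K=\lceil(n^2/L)^{1/(2\alpha-1)}\rceil$. Then
$$nK^{-\alpha}\asymp1/\tau,\qquad K/\tau^2\asymp L.\tag{5}$$
For large $n$, Lemma 2 leaves the atoms $K<x\le3K$ unchanged. Divide them into $K$ pairs and take $\delta_g=L^{-1/2}\min_{K<x\le3K}\mu(x)$. Then $|c_x|\le L^{-1/2}$ and $\sum\gamma_g\asymp K/(\tau L)\asymp\tau$.

Let $N_g$ count the sample points in pair $g$. The ratio $W$ is a product over pairs. The factor for $g$ equals one if $N_g\le1$, and is always at most
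$$\cosh(N_gL^{-1/2})\le\exp\big(N_g^2/(2L)\big).$$

Under every $\nu_\sigma$, each pair has mass at most $C'/(n\tau)$ for a constant $C'$. Union bounds give
$$P\{\max_gN_g\ge j\}\le K(C'/\tau)^j,\qquad P\big\{\#\{g:N_g\ge2\}\ge r\big\}\le\Big(\frac{eC'^2K}{r\tau^2}\Big)^r.$$
By (5), both bounds are at most $1/(2n)$ for a suitable constant $j$ and some $r=O(L)$. Outside these two events, $W\le\exp(rj^2/(2L))=O(1)$.

Lemma 3 now shows that $n\rho_n+(n\,d_n(\mu)+1)\log n$ is at least of order τ. Since $\tau/\log n\to\infty$, the claim follows. ∎

### E. Achievability in Theorem 4

*1) Preliminaries.* Let $p$ be a positive law on $k$ points. Draw a Poisson number of samples, with mean $m$, from a law ν on these points. The counts $N_x$ are independent Poisson variables with means $b_x=m\nu(x)$. With $a_x=mp(x)$, define as in [17]
$$Z_x=\frac{(N_x-a_x)^2-N_x}{a_x}.$$
Since $N_x$ is a nonnegative integer, $Z_x\ge-2$. A direct computation gives
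$$\mathbb EZ_x=\frac{(b_x-a_x)^2}{a_x},\qquad\operatorname{Var}Z_x=\frac{2b_x^2+4b_x(b_x-a_x)^2}{a_x^2}.\tag{6}$$

Put $\zeta=\sum_x\mathbb EZ_x=m\chi^2(\nu\|p)$. Suppose that $k\le y^2$ and $a_x\ge1/y$ for all $x$. The inequality $b_x\le a_x+|b_x-a_x|$ then gives
$$\sum_x\operatorname{Var}Z_x\le4\big(k+y\zeta+\zeta+\sqrt y\,\zeta^{3/2}\big)\le16\sqrt y\,\max(\zeta,y)^{3/2}.\tag{7}$$

**Lemma 4.** There is an absolute constant $C_0$ with the following property for $n\ge C_0$. Let $p$ be a law on at most $z^2$ points with $np(x)\ge1/z$ for all $x$. Then some set $A$ of words of length $n$ satisfies
$$\nu^n(A)\ge1-n^{-5}\ \text{ if }n\chi^2(\nu\|p)\le2z,\qquad\nu^n(A)\le n^{-5}\ \text{ if }n\chi^2(\nu\|p)>C_0z\log^2n.$$

*Proof.* Take $j=\lceil48\ln n\rceil$ independent Poisson samples of mean size $m=n/(2j)$, and put $y=2jz$. Each sample votes to accept if $\sum Z_x\le C_1y/2$. For a large absolute $C_1$, (7) and Chebyshev's inequality show that it accepts with probability at least $3/4$ when $\zeta\le2y$. They also show that it accepts with probability at most $1/4$ when $\zeta\ge C_1y$.

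For large $C_0$, these two cases cover those of the lemma. The majority errs with probability at most $e^{-j/8}\le n^{-6}$. The test needs more than $n$ letters with probability at most $e^{-n/6}$, and in that case we let it reject.

Let $A$ consist of the words accepted with conditional probability at least $1/2$. This at most doubles each error probability. ∎

Call ν *near* $p$ if $n\chi^2(\nu\|p)\le C_0z\log^2n$, and *far* otherwise.

We also need a default code. Let $k_0=\lceil\log n\rceil$. Let $Q_0$ be the law on $\Gamma_{k_0}^n$ that picks a type uniformly, and then a word of that type uniformly. Every type class has probability at most one, so for every memoryless ν,
$$-\log Q_0(q_{k_0}(x^n))\le-\log\nu^n(x^n)+O(\log^2n).\tag{8}$$
Similarly, let φ be a quantizer, ν′ the image of ν under φ, and $p$ a positive law on the cells. Then
$$-\log p^n(\phi(x^n))\le-\log\nu^n(x^n)+\log\Xi,\qquad\Xi=\frac{(\nu')^n}{p^n}(\phi(x^n)).\tag{9}$$
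Moreover, $\mathbb E_\nu\Xi=(1+\chi^2(\nu'\|p))^n\le e^{n\chi^2(\nu'\|p)}$.

*2) Proof of Theorem 4(ii).* If $t>n/4$, the Shannon code for $Q_0$ suffices. Otherwise put $z=2t$.

For each listed μ, let $\phi_\mu$ keep $\Gamma_{k_0}$ and the $\lfloor t^2\rfloor$ likeliest symbols of μ, and merge the rest. It has at most $z^2$ cells, and the merged cell has μ-mass at most $t/n$.

Let $p_\mu$ mix the image μ′ of μ with the uniform law on the cells, giving the latter weight $z/n$. Then $np_\mu\ge1/z$. Since $p_\mu\ge(1-z/n)\mu'$, we also have $n\chi^2(\mu'\|p_\mu)\le2z$. Let $A_\mu$ be the set from Lemma 4.

If $\phi_\mu(x^n)\in A_\mu$ for some listed μ, the encoder selects, among these, one with the fewest letters in its merged cell. It sends that index and the Shannon codeword for $p_\mu^n$. Otherwise it uses $Q_0$. One flag bit separates the two cases.

Letters in $\Gamma_{k_0}$ are always reproduced correctly. A listed μ passes its own test with probability at least $1-n^{-5}$, so $n\,d_n(\mu)\le t+1$.

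Fix $\nu\in\mathcal P_H$. By (8) and (9), its total redundancy is at most $O(\log^2n)$ plus the mean of the positive part of $\log\Xi$ for the selected source. We always have $\log\Xi\le2n\log n$. The listed μ for which the image of ν is far from $p_\mu$ therefore contribute at most $n^3\cdot n^{-5}\cdot2n\log n$. By Jensen's inequality, the others contribute at most
$$\log\big(1+n^3e^{C_0z\log^2n}\big)=O(t\log^2n).\qquad∎$$

### F. Achievability in Theorem 5

The preceding code overspends on sources that are close to μ but differ from it. We now recover this excess by making deliberate errors, in amounts that are large only on inputs that are rare under μ.

*1) Preliminaries.* Let $N(y^n)$ count the indices $i\le n/2$ for which $(y_{2i-1},y_{2i})$ is $(1,2)$ or $(2,1)$.

**Lemma 5.** Fix $\beta,\kappa\in(0,1)$, and let $Q$ be a positive exchangeable law on $\Gamma_j^n$, with $j\ge3$. For large $n$ there is a decoder, with prefix-free domain, having the following property. Let $0\le s\le n^{1-\kappa}$, with $s=0$ if $N(y^n)<\beta n$. Then $y^n$ has a description of length at most $-\log Q(y^n)-s+O(\log n)$ that causes $O(1+s/\log n)$ errors. The constants depend only on β and κ.

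*Proof.* Reordering the $N=N(y^n)$ pairs produces a class of $2^N$ equiprobable words. Describe this class with at most $-\log Q(y^n)-N+1$ bits. It remains to send $N$ orientation bits.

Put $m=\lfloor\frac\kappa2\log n\rfloor$ and $r=\lceil s/m\rceil$, and send $r$. For large $n$, $r(2^m-1)\le N$. Replace each of the first $r$ blocks of $2^m-1$ orientation bits by the nearest word of the binary Hamming code. Send the indices of these words, followed by the remaining bits. Each block saves $m$ bits and causes at most two letter errors. ∎

Keep $L$, τ and $K$ from (5). Put
$$k=\lceil KL^{2/(\alpha-1)}\rceil,\qquad\kappa=\frac15\Big(1-\frac1{2\alpha-1}\Big),$$
and let $p$ be the image of μ under $q_k$. By (5),
$$n\,\mu\{X_1>k\}=O(\tau/L).\tag{10}$$
Lemma 4 applies to $p$ with $z=\tau L^b$ for a suitable constant $b$. Let $A$ be its set, and define *near* with this $z$.

**Lemma 6.** For large $n$ there is a function $s:\Gamma_k^n\to[0,n^{1-\kappa}]$ such that $\mathbb E_ps=O(\tau)$, and $\mathbb E_\nu s\ge2n\chi^2(\nu\|p)-1$ for every ν near $p$.

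*Proof.* We use a stopped product, in the manner of a test martingale. Form $Z_1,\dots,Z_k$ from one Poisson sample of mean size $n/2$. Put $Y_x=Z_x/(\lambda\tau)$, where $\lambda\ge1$ is a constant chosen below. For large $n$, $Y_x>-1$. Put $B=n^\kappa$ and $\tilde Y_x=\min(Y_x,B^2)$. Define $M_0=1$ and
$$M_x=\begin{cases}M_{x-1}(1+\tilde Y_x),&M_{x-1}<B,\\ M_{x-1},&M_{x-1}\ge B.\end{cases}$$
Then $0\le M_x\le2B^3$. Finally, let $\bar U=C_0z\log^2n/\tau$, which is polylogarithmic in $n$, and put
$$S=M_k\big(1+2\bar U\,\mathbf 1\{M_k\ge B\}\big).$$

*The mean under a near ν.* Write $u_x=\mathbb E_\nu Y_x\ge0$ and
$$U=\sum_xu_x=\frac{n\chi^2(\nu\|p)}{2\lambda\tau}\le\bar U.$$
By (7) with $y=2z$, the sum $\sum_x\mathbb E_\nu Y_x^2$ is at most polylogarithmic, uniformly in ν. So it is at most $B/4$ for large $n$. Also $\mathbb E_\nu\tilde Y_x\ge u_x-\mathbb E_\nu Y_x^2/B^2$.

Put $\pi_x=\mathbb E_\nu[M_x\mathbf 1\{M_x<B\}]\le B$. Independence of the counts gives
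$$\mathbb E_\nu M_x=1+\sum_{i\le x}\pi_{i-1}\mathbb E_\nu\tilde Y_i\ \ge\ \frac34+\sum_{i\le x}\pi_{i-1}u_i.$$
If every $\pi_x\ge1/2$, then $\mathbb E_\nu M_k\ge U/2$. Otherwise $\mathbb E_\nu[M_x\mathbf 1\{M_x\ge B\}]\ge1/4$ for some $x$. Because the product is stopped, the same bound then holds at $x=k$. In both cases,
$$\mathbb E_\nu S\ge U/2.\tag{11}$$

*The mean under $p$.* Now $\mathbb E_p\tilde Y_x\le0$, so $\mathbb E_pM_k\le1$. Choose $r\in(1,2)$ with $\alpha(2-r)>1$. For $u\ge-1$,
$$(1+u)^r\le1+ru+C_r\min(u^2,|u|^r).$$
It follows that
$$\mathbb E_pM_k^r\le\exp\Big(C_r\sum_x\mathbb E_p\min(Y_x^2,|Y_x|^r)\Big).$$

By (6), $\mathbb E_pZ_x^2=2$. The indices $x\le K$ and $x=k$ therefore contribute $O(K/(\lambda\tau)^2)=O(L/\lambda^2)$ to the sum.

For $K<x<k$, the variable $Z_x$ has mean zero, is at least $-2$, and is negative only if $N_x\ge1$. Hence $\mathbb E_p|Z_x|\le4a_x$, and Hölder's inequality gives $\mathbb E_p|Z_x|^r\le(4a_x)^{2-r}2^{r-1}$. By (5) and the choice of $r$, the sum of $a_x^{2-r}$ over these indices is $O(K\tau^{r-2})$. They therefore contribute $O(L/\lambda^r)$.

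Consequently, for a constant $C'$ independent of λ,
$$\mathbb E_p[M_k\mathbf 1\{M_k\ge B\}]\le B^{1-r}\,\mathbb E_pM_k^r\le n^{C'/\lambda^r-\kappa(r-1)}.$$
Choose λ so that the exponent is negative. Then $\mathbb E_pS=O(1)$.

*Removing the Poisson sampling.* Replace $S$ by zero when the Poisson sample has more than $n$ letters. Let $s$ be the conditional mean of $8\lambda\tau S$ given the first $n$ letters. Since $\tau\le n^{1-5\kappa}$, we have $8\lambda\tau S\le n^{1-\kappa}$ for large $n$. The replacement thus changes the mean by at most $ne^{-n/6}$. Finally, (11) gives $\mathbb E_\nu s\ge4\lambda\tau U-1=2n\chi^2(\nu\|p)-1$. ∎

*2) Proof of Theorem 5(ii).* Put $\beta=\mu(1)\mu(2)/8$. The encoder sends one bit stating whether $q_k(x^n)\in A$. If so, it applies Lemma 5 to $q_k(x^n)$ with $Q=p^n$. If not, it applies Lemma 5 to $q_{k_0}(x^n)$ with $Q=Q_0$. In both cases it requests the saving $s(q_k(x^n))$ when $N(x^n)\ge\beta n$, and no saving otherwise.

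Fix $\nu\in\mathcal P_H$, with image ν′ under $q_k$. If ν′ is far from $p$, then (8), (9) and Lemma 4 bound the total redundancy by $O(\log^2n)$.

If ν′ is near $p$, then $\chi^2(\nu'\|p)=o(1)$ uniformly. So $N(X^n)<\beta n$ has exponentially small probability. By (8), (9) and Lemma 6,
$$\mathbb E_\nu\ell_n-nH(\nu)\le\log\big(1+e^{n\chi^2(\nu'\|p)}\big)-2n\chi^2(\nu'\|p)+O(\log^2n)\le O(\log^2n).$$
Thus $n\rho_n=O(\log^2n)$.

Every ν has $d_n(\nu)\le\nu\{X_1>k_0\}+O(n^{-\kappa})$, so the scheme is almost lossless on $\mathcal P_H$.

Under μ, the test fails with probability at most $n^{-5}$. Quantization by $q_k$ causes $O(\tau/L)$ errors on average, by (10). The savings cause $O(1+\mathbb E_ps/\log n)=O(\tau/L)$ more. ∎

## Appendix: Supporting Results

### A. Proof of Lemma 1

(a) Choose $k$ with $h_k(\mu)>h(\mu)-\epsilon/2$. Choose $\delta>0$ so that Hamming balls of radius $\delta n$ in $\Gamma_k^n$ have at most $2^{n\epsilon/4}$ points.

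Suppose that $\ell_n\le n(h(\mu)-\epsilon)$ and at most $\delta n$ letters are wrong. Then $q_k(X^n)$ lies in a fixed set of at most $2^{n(h_k(\mu)-\epsilon/4)}$ words. By the Shannon–McMillan theorem, this has vanishing probability. By Markov's inequality, so does the event of more than $\delta n$ errors.

(b) Choose $k$ with $\mu\{X_1>k\}\le\delta$, and put $m'=\lceil(1-\delta)m\rceil$. For large $m$, some set of $2^{m'(h_k(\mu)+o(1))}$ words contains $q_k(X^{m'})$ with probability at least $1-\delta$. Pad these words to length $m$. ∎

### B. Proof of Proposition 1

Identify four letters with pairs of bits, and let $I=[1/3,1/2]$. For $t,s\in I$, let $\mu_{t,s}$ be the memoryless source whose two bits are independent with means $t$ and $s$. Its entropy exceeds one. Let $\eta_t$ be the mixture of the processes $\mu_{t,s}$ over uniform $s\in I$.

For each $i$, choose a finite set of periodic sources within Hausdorff distance $1/i$ of the compact set $\{\eta_t:t\in I\}$. Let Π be the union of these finite sets.

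There are continuum many schemes for four-letter inputs, so we can index them by $t\in I$. If scheme $t$ fails to be almost lossless at some $\mu_{t,s}$, let $s(t)$ be such an $s$. Otherwise put $s(t)=1/2$. Define
$$\Lambda=\Pi\cup\{\mu_{t,s(t)}:t\in I\}.$$

If scheme $t$ is almost lossless on Λ, then it is almost lossless at every $\mu_{t,s}$. Lemma 1(a) and Fatou's lemma give $\liminf r_n(\eta_t)\ge1$. By continuity, $\sup_\Pi r_n\ge r_n(\eta_t)$. Hence $\mathcal R(\Lambda)\ge1$.

Now let $(\mu_j)$ imitate $w$. Pass to a subsequence along which $h(\mu_j)$ tends to its limit inferior and $\mu_j$ tends to a stationary law η. By (1) and uniqueness of the ergodic decomposition, $w$ is dominated by the ergodic decomposition of η. One of the following cases holds.

- Infinitely many $\mu_j$ are memoryless, or one periodic source occurs infinitely often. Then η is ergodic and $\int h\,dw\le h(\eta)=\lim h(\mu_j)$.
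- We have $\eta=\eta_t$ for some $t$. Its decomposition is nonatomic and is carried by a segment that meets Λ in one point. Thus $w=0$.

Therefore $\Delta(\Lambda)=0$. ∎
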